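# A Sharp Lower Bound Theorem for Riesz and Bessel Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu (American J. of Mathematics and Sciences 3 (2014)) stated a lower bound, with an unspecified constant, for the minimax mean square error in recovering an image with a smooth edge from its noisy Riesz or Bessel transform. We determine this error up to a factor $1+o(1)$ for piecewise $C^2$ images whose edge is star-shaped about a fixed point, lies in a fixed annulus, and has a radius function with bounded second derivative. The result covers Riesz transforms of order $0<\alpha<1$, Bessel transforms of order $0<\alpha<2$, and the Radon transform. The sharp constant is given by a variational formula built on a one-dimensional Gaussian problem. On this class Hu's bound has the right order for $\alpha<\frac12$ and fails for $\alpha\ge\frac12$.

**Keywords** Bessel transform; Riesz transform; Radon transform; edge; sharp minimax constant.

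**AMS subject classifications** 62G20, 62C20, 44A12

## 1. Introduction

Deblurring and tomography both ask for an image $f$ to be estimated from data

$$Y=Kf+\varepsilon W,\tag{1.1}$$

where $K$ is a smoothing operator and $W$ is Gaussian white noise. We take $f$ in the class $\mathcal E^2(A)$ of planar images that are twice differentiable on both sides of a twice differentiable edge (Definition 2). The minimax error over all estimators $f^\circ$ is

$$\mathcal M(\varepsilon)=\inf_{f^\circ}\sup_{f\in\mathcal E^2(A)}E\|f^\circ-f\|_2^2 .$$

For the Radon transform, Candès and Donoho [3] found the exponent $4/5$. Their work and that of Colonna, Easley, Guo and Labate [4] place the error between constant multiples of $\varepsilon^{4/5}(\log\varepsilon^{-1})^{-2/5}$ and $\varepsilon^{4/5}\log\varepsilon^{-1}$. For Riesz and Bessel transforms, Hu and Liu [10] obtained the upper bound $C\varepsilon^{2/(3/2+2\alpha)}\log\varepsilon^{-1}$. Hu [9] then stated the lower bound $c\,\varepsilon^{2/(3/2+2\alpha)}$, with $\alpha<\frac12$ in the Riesz case and $\alpha<2$ in the Bessel case. The edge perturbations $h_{m,j}$ of [9] have second derivatives of order $m^{2\alpha/(2\alpha+1)}$, so they eventually leave the class. We do not use that argument.

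Rates for directly observed edges are treated in [12], and blurred convex boundaries in [7]. For a single jump on the line, Goldenshluger, Tsybakov and Zeevi [6] describe a change of regime at $\alpha=\frac12$. These results concern rates. A sharp constant for monotone boundaries, under direct sampling and Hausdorff loss, appears in [13]. We know of no published sharp constant for (1.1) on $\mathcal E^2(A)$.

This paper proves that

$$\mathcal M(\varepsilon)=(C_\alpha^*+o(1))\,\mathsf r_\alpha(\varepsilon),\qquad 
\mathsf r_\alpha(\varepsilon)=\begin{cases}\varepsilon^{2/(3/2+2\alpha)},&0<\alpha<\frac12,\\[2pt] \big(5\varepsilon^2/(2\log\varepsilon^{-1})\big)^{2/5},&\alpha=\frac12,\\[2pt] \varepsilon^{2/(2+\alpha)},&\frac12<\alpha<2,\end{cases}\tag{1.2}$$

where $\alpha<1$ in the Riesz case. The constant $C^*_\alpha\in(0,\infty)$ is the same for the two transforms. It is identified by a variational formula and is not evaluated in closed form. The upper bound uses the minimax theorem and does not supply a fast algorithm.

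The main step (Lemma 5) shows that a small amount of arbitrary side information is worth little more than a small reduction of the noise. This allows us to pin the edge at many points and cut it into short pieces, although $K$ is not local. Several tools are borrowed. The relation between information and mean square error is due to Guo, Shamai and Verdú [8]. Perturbation by weak side observations is used by Montanari [14] and by Barbier and Macris [2]. Aishwarya and Li [1] compare Gaussian channels through pairwise distances.

## 2. Main Theorem

We first fix the operators, the class, and the one-dimensional problem which produces the constant. Write $e_\theta=(\cos\theta,\sin\theta)$ and $\widehat F(\xi)=\int F(x)e^{-ix\cdot\xi}dx$. Unmarked norms are $L^2$ or Hilbert space norms.

**Definition 1** The Riesz fractional integration transform $I_\alpha$ $(0<\alpha<1)$ and the Bessel transform $B_\alpha$ $(0<\alpha<2)$ are the Fourier multipliers on $\mathbb R^2$ with symbols $k(\xi)=|\xi|^{-\alpha}$ and $k(\xi)=(1+|\xi|^2)^{-\alpha/2}$, respectively.

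**Definition 2** Fix $A>0$ and $0<r_-<r_+$. Let $\mathcal R$ consist of the $2\pi$-periodic $\rho\in C^{1,1}$ with $r_-\le\rho\le r_+$ and $|\rho''|\le A$. Put $D_\rho=\{re_\theta:0\le r<\rho(\theta)\}$. Let $\mathcal G$ be any bounded subset of $C^2(\mathbb R^2)$ with supports in a fixed disc, some member of which is not identically zero on $r_-<|x|<r_+$. Then

$$\mathcal E^2(A)=\{f=g_0+g1_{D_\rho}:\ g_0,g\in\mathcal G,\ \rho\in\mathcal R\}.$$

Throughout,

$$p=\min(1+2\alpha,2),\qquad q=\max(1,2\alpha),\qquad d=2p+q .$$

To a pair $(g,\rho)$ we attach the functions

$$a(\theta)=g(\rho(\theta)e_\theta),\quad w=\sqrt{\rho^2+\rho'^2},\quad \lambda=a^2\rho^pw^{q-p},\quad G=|a|^{2-4/d}\rho^{q/d}w^{2(p-q)/d}.$$

Thus $a$ is the jump, and $G=a^2\rho\lambda^{-2/d}$ where $a\neq0$. For a function $u$ on the line put $H_u(t,y)=1_{\{y<u(t)\}}-1_{\{y<0\}}$ and

$$\Delta(u)=\begin{cases}\dfrac{1}{\Gamma(2+2\alpha)\cos\pi\alpha}\displaystyle\int|u|^{1+2\alpha},&\alpha<\frac12,\\[8pt] \dfrac1\pi\displaystyle\int u^2,&\alpha=\frac12,\\[8pt] \dfrac{\Gamma(\alpha-\frac12)}{2\sqrt\pi\,\Gamma(\alpha)}\cdot\dfrac1{2\pi}\displaystyle\int|\widehat u(\xi)|^2|\xi|^{1-2\alpha}d\xi,&\alpha>\frac12.\end{cases}$$

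In each case $\Delta(u_1-u_2)$ is a squared Hilbert space distance. For $\alpha<\frac12$ it equals $\||\partial_y|^{-\alpha}(H_{u_1}-H_{u_2})\|^2$, because

$$\frac1{2\pi}\int_{\mathbb R}\frac{4\sin^2(s\zeta/2)}{|\zeta|^{2+2\alpha}}d\zeta=\frac{|s|^{1+2\alpha}}{\Gamma(2+2\alpha)\cos\pi\alpha}.\tag{2.1}$$

All priors below have finite support. If $x$ is the parameter and $\Phi$ maps into a Hilbert space, $[\Phi]$ denotes the observation of $\Phi(x)$ in unit white noise. Different brackets have independent noises. We write $\mathcal I$ for mutual information and

$$\mathcal B(\Psi\mid Z)=E\|\Psi-E[\Psi\mid Z]\|^2=\tfrac12E\|\Psi(x^1)-\Psi(x^2)\|^2\tag{2.2}$$

for the Bayes risk, where $x^1,x^2$ are independent draws from the posterior given $Z$. The log-likelihood ratios of $[\Phi]$ are Gaussian, with law determined by the distances $\|\Phi(x)-\Phi(x')\|$. Hence $\mathcal B(\Psi\mid[\Phi])$ depends on $\Phi$ only through these distances, and does so continuously.

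**Definition 3** An *$(A,\lambda)$-block* of length $\Lambda$ is a prior $\Pi$ on $\{u\in C^{1,1}[0,\Lambda]:|u''|\le A\}$ with the following property. The difference of any two points of its support vanishes with its derivative at $0$ and $\Lambda$, and is orthogonal to $1$ and $t$. Differences are extended by zero.

The *mean* of the block is the common value $\mu=(A\Lambda)^{-1}\int_0^\Lambda u''$. Its *risk* is

$$b(\Pi)=\mathcal B(H_u\mid[\Phi])=\tfrac12E\int_0^\Lambda|u^1-u^2|,\qquad\text{where }\|\Phi(u_1)-\Phi(u_2)\|^2=\lambda\Delta(u_1-u_2).$$

For $|\mu|\le1$, let $\kappa_\alpha(\mu)$ be the supremum of $b(\Pi)/\Lambda$ over all $(1,1)$-blocks of mean $\mu$ and any length.

The function $\kappa=\kappa_\alpha$ depends only on $\alpha$. Its finiteness will be proved with the theorem.

Define the small length $\ell=\ell(\varepsilon)$ by

$$\varepsilon^2=\ell^d\quad(\alpha\ne\tfrac12),\qquad \varepsilon^2=\ell^5\log(1/\ell)\quad(\alpha=\tfrac12).$$

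Then $\ell^2/\mathsf r_\alpha(\varepsilon)\to1$. Constants $C$ depend only on $\alpha$ and the class. Terms $o(\cdot)$ refer to $\varepsilon\to0$ with all auxiliary parameters fixed, and are uniform over images and priors.

Five lemmas are needed. The first collects known facts.

**Lemma 1** (a) ([8]) If $S$ and $[\sqrt z\Phi]$ are independent given $x$, then
$$\frac d{dz}\mathcal I(x;[\sqrt z\Phi],S)=\tfrac12\mathcal B(\Phi\mid[\sqrt z\Phi],S).$$

(b) ([5]) $\mathcal M(\varepsilon)$ is the supremum of $\mathcal B(f\mid Y)$ over finitely supported priors.

(c) ([11]) A bounded set of $C^{1,1}$ functions on the circle can be partitioned into $\exp(C\tau^{-1/2})$ sets of uniform diameter at most $\tau<1$. For a bounded set of Lipschitz functions on a disc, $\exp(C\tau^{-2})$ sets suffice.

Part (b) is Fan's minimax theorem. It applies because estimators may be projected onto a ball of $L^2$. They then form a weakly compact convex subset of $L^2(P_0;L^2)$, where $P_0$ is the law of pure noise, and each risk is convex and lower semicontinuous on that set.

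**Lemma 2** Suppose that the squared distances of $\Phi$ and $\Phi_0$ differ by at most $e$ for every pair of parameters. Then $|\mathcal I(x;[\Phi])-\mathcal I(x;[\Phi_0])|\le e/4$, and for every $\Psi$ and $s>0$,

$$\mathcal B(\Psi\mid[\Phi],[\sqrt s\Psi])\le\mathcal B(\Psi\mid[\Phi_0])+e/s .$$

*Proof.* By Lemma 1(a) and (2.2), the derivative in $z$ of $\mathcal I(x;[\sqrt{1-z}\,\Phi],[\sqrt z\,\Phi_0])$ has modulus at most $e/4$. The same holds when $[\sqrt s\Psi]$ is also observed. Since Bayes risks decrease as the signal strength grows,

$$\tfrac s2\mathcal B(\Psi\mid[\Phi],[\sqrt s\Psi])\le\mathcal I(x;[\sqrt s\Psi]\mid[\Phi])\le\mathcal I(x;[\sqrt s\Psi]\mid[\Phi_0])+\tfrac e2\le\tfrac s2\mathcal B(\Psi\mid[\Phi_0])+\tfrac e2.\qquad\square$$

**Lemma 3** (a) For $\lambda>0$, the supremum of $b(\Pi)/\Lambda$ over $(A,\lambda)$-blocks of mean $\mu$ is $A^{q/d}\lambda^{-2/d}\kappa(\mu)$.

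(b) This supremum is unchanged if $u-A\mu t^2/2$ is required to vanish with its derivative at both ends.

(c) $\kappa$ is even and concave, and $\kappa(0)>0$. In particular $\kappa(\mu)\le\kappa(c\mu)$ for $0\le c\le1$.

*Proof.* We have $\Delta(cu(\cdot/l))=|c|^pl^q\Delta(u)$. The substitution $u\mapsto Al^2u(\cdot/l)$ with $\lambda A^pl^d=1$ proves (a).

The risk is unchanged by translation, reflection, a change of sign, or the addition of a fixed function. Two blocks can be joined by drawing them independently and adding a fixed affine function to the second. The risk of the joined block is at least the sum of the two risks, since revealing one half can only help to estimate the other.

Joining a block to its mirror image makes $u''-A\mu$ orthogonal to $1$ and $t$. Subtracting a fixed affine function then gives (b).

For concavity, take $(1,1)$-blocks with means $\mu_1,\mu_2$. Fill intervals of lengths $zT$ and $(1-z)T$ with copies of them, completing each interval by a fixed parabola with $u''=\mu_i$. The resulting block has mean $z\mu_1+(1-z)\mu_2$; let $T\to\infty$. Evenness follows from $u\mapsto-u$. Finally, any block supported on two points has positive risk. $\square$

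Next we replace $K$ by a local operator. Fix real radial $\phi,\psi\in C_c^\infty$ supported in the unit disc, with $\int\phi=1$ and $\int\psi=0$. Write $\psi_t=t^{-2}\psi(\cdot/t)$, and likewise for other planar kernels. Normalize $\psi$ so that

$$\omega(s)=\int_0^st^{2\alpha-1}\widehat\psi(t)^2dt$$

tends to $1$ at infinity. Then $1-\omega$ decreases rapidly. Put

$$Q_T(F)=\int_0^Tt^{2\alpha-1}\|\psi_t*F\|^2dt=\frac1{4\pi^2}\int m_T|\widehat F|^2,\qquad m_T(\xi)=|\xi|^{-2\alpha}\omega(T|\xi|).$$

For small $T$,

$$(1+T)^{-2}m_T\le k^2\le m_T+k^2\,(1-\omega(T|\xi|)).\tag{2.3}$$

Only the first inequality for $B_\alpha$ needs comment. It follows from $\omega\le1$ when $|\xi|\ge T^{-1/2}$, and from $\omega(s)\le Cs^{2\alpha}$ otherwise.

**Lemma 4** Fix $R\ge1$ and $M,\Lambda>0$. Let $g\in\mathcal G$, and let $\rho$ be periodic with $r_-/2\le\rho\le2r_+$ and $|\rho''|\le A+2$.

(a) Suppose $|F|\le C$ and $F$ is supported in $\{re_\theta:\theta\in J,\ |r-\rho(\theta)|\le M\ell^2\}$ for an arc $J$. Then, for small $\ell$,

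$$\|\psi_t*F\|^2+\|\phi_t*F\|^2\le C|J|M\ell^2\min(1,M\ell^2/t),\qquad \varepsilon^{-2}Q_{R\ell}(F)\le CR^3M^p|J|/\ell .$$

(b) Let $u=U''$ be $M$-Lipschitz on $\mathbb R$, with $U$ supported in $[0,\Lambda]$. Put $v(\theta)=\ell^2u((\theta-\theta_0)/\ell)$ and $F=g(1_{D_{\rho+v}}-1_{D_\rho})$. Then, uniformly in $g,\rho,u,\theta_0$,

$$|\varepsilon^{-2}Q_{R\ell}(F)-\lambda(\theta_0)\Delta(u)|\le CR^{-1}\|U\|^2+o(1),\tag{2.4}$$

$$\varepsilon^{-2}\|KF\|^2=\lambda(\theta_0)\Delta(u)+o(1).\tag{2.5}$$

*Proof.* (a) Each convolution has $L^1$ norm at most $C|J|M\ell^2$ and supremum at most $C\min(1,M\ell^2/t)$. This gives the first bound. Integration in $t$ gives the second in each of the three regimes.

(b) Here $O(\cdot)$ may depend on $R,M,\Lambda$. Use the coordinates $(\theta,y)\mapsto(\rho(\theta)+y)e_\theta$, and evaluate the coefficients $a,\rho,\rho',w$ below at $\theta_0$. On a rectangle of size $O(\ell)\times O(\ell^2)$ containing the support of $H_v$, the differential of this map is $L+O(\ell)$. In a suitable orthonormal frame,

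$$L(s,y)=(ws+\rho'y/w,\ \rho y/w).$$

With $\Upsilon=\psi*\psi$ we therefore have

$$\|\psi_t*F\|^2=a^2\rho^2\int H_v(\theta,y)H_v(\theta',y')\Upsilon_t\big(L(\theta-\theta',y-y')\big)+O\big(\ell^4\min(1,\ell^2/t)\big),\tag{2.6}$$

the integral being over all four variables. The remainder contributes $O(\ell\varepsilon^2)$ to $Q_{R\ell}(F)$.

Let $\alpha\le\frac12$. On the support of the kernel, $|v(\theta)-v(\theta')|=O(\ell t)$. Replacing $H_v(\theta',y')$ by $H_v(\theta,y')$ thus changes (2.6) by $O(\ell^4)$, and changes $Q_{R\ell}$ by $O(\ell^{4+2\alpha})=o(\varepsilon^2)$. Integrate in $\theta'$ and apply Plancherel's formula in $y$. With $s=\rho v(\theta)/w$,

$$Q_{R\ell}(F)=a^2w\int\Big\{\frac1{2\pi}\int\frac{4\sin^2(s\zeta/2)}{|\zeta|^{2+2\alpha}}\,\omega(R\ell|\zeta|)\,d\zeta\Big\}d\theta+o(\varepsilon^2).$$

For $\alpha<\frac12$ the braces equal (2.1) up to $O(\ell^{3+2\alpha})$. For $\alpha=\frac12$ they equal
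$$\pi^{-1}s^2\big(\log(\ell/|s|)+O(1)\big)=\pi^{-1}s^2\log(1/\ell)+O(\ell^4).$$
In both cases (2.4) follows.

Let $\alpha>\frac12$. Replacing $y-y'$ by $0$ in the kernel changes (2.6) by $O(\ell^5t^{-1}\min(1,\ell^2/t))$. This changes $Q_{R\ell}$ by
$$O(\varepsilon^2)\int_0^Rz^{2\alpha-2}\min(1,\ell/z)\,dz=o(\varepsilon^2).$$
Hence

$$Q_{R\ell}(F)=\frac{a^2\rho^2}{4\pi^2}\int_{\mathbb R^2}|\widehat v(w\xi_1)|^2|\xi|^{-2\alpha}\omega(R\ell|\xi|)\,d\xi+o(\varepsilon^2).$$

With $1$ in place of $\omega$, integration in $\xi_2$ gives exactly $\varepsilon^2\lambda(\theta_0)\Delta(u)$. As $1-\omega(s)\le Cs^{2\alpha-5}$, this replacement costs at most
$$C(R\ell)^{2\alpha-5}\int|\widehat v(\xi_1)|^2\xi_1^{-4}d\xi_1\le CR^{-1}\varepsilon^2\|U\|^2.$$
This proves (2.4).

Finally, $\int v=0$ gives $\int F=O(\ell^4)$. Also $\|F\|_1=O(\ell^3)$, and the support of $F$ has diameter $O(\ell)$. So $|\widehat F(\xi)|\le C_{M,\Lambda}\ell^4(1+|\xi|)$, and (2.3) yields

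$$(1+R\ell)^{-2}Q_{R\ell}(F)\le\|KF\|^2\le Q_{R\ell}(F)+C_{M,\Lambda}\big(\ell^8+R^{2\alpha-4}\ell^{4+2\alpha}\big).$$

Since $\ell^{4+2\alpha}\le\varepsilon^2$ and $\alpha<2$, we get (2.5) by letting $\varepsilon\to0$ and then $R\to\infty$. $\square$

For $\varphi\in H^2$, the statistic $\langle Y,K^{-1}\varphi\rangle$ estimates $\langle f,\varphi\rangle$ with a centred Gaussian error of variance at most $C\varepsilon^2\|\varphi\|_{H^\alpha}^2$. Choose

$$\frac12<\nu<\frac{d-2}{2+2\alpha},\qquad\text{with }\nu=\tfrac34\text{ if }\alpha\ge\tfrac12.$$

This is possible because $\alpha>0$, and it implies $\nu<1$. Put $t_0=\ell^\nu$ and $Pf=\phi_{t_0}*f$. Estimating $Pf$ pointwise on a fixed disc, we see that

$$Pf\text{ can be estimated with mean square error at most }C\varepsilon^2t_0^{-2-2\alpha}=o(\ell^2).\tag{2.7}$$

**Lemma 5** For each $\eta\in(0,1]$ there is $\sigma>0$ such that the following holds for all small $\varepsilon$ and every prior on $\mathcal E^2(A)$. Let $Y^+$ denote the data (1.1) at noise level $\varepsilon/\sqrt{1+\eta}$. Let $S$ be independent of the data given $f$, with $\mathcal I(f;S)\le\sigma/\ell$. Then

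$$\mathcal B(f\mid Y^+)^{1/2}\le\mathcal B(f\mid Y,S)^{1/2}+\eta\ell .$$

*Proof.* **The case $\alpha<\frac12$.** Let $Y_z$ have noise level $\varepsilon/\sqrt z$, and put $F_z=E[f\mid Y_z,S]-E[f\mid Y_z]$. The function

$$\mathcal I(S;Y_z)=\mathcal I(f;Y_z)+\mathcal I(f;S)-\mathcal I(f;Y_z,S)$$

takes values in $[0,\sigma/\ell]$. By Lemma 1(a) its derivative is $E\|KF_z\|^2/(2\varepsilon^2)$. So $E\|KF_z\|^2\le2\sigma\varepsilon^2/(\eta\ell)$ for some $z\in[1,1+\eta]$.

Every $f$ in the class satisfies $\|f(\cdot+h)-f\|^2\le C|h|$, hence $\int_{|\xi|>N}|\widehat f|^2\le C/N$. By convexity the same bound holds for $F_z$. Splitting at $N=\Omega\ell^{-2}$ gives

$$E\|F_z\|^2\le CN^{2\alpha}E\|KF_z\|^2+C/N\le C(\Omega^{2\alpha}\sigma/\eta+1/\Omega)\ell^2.$$

This is at most $\eta^2\ell^2$ if $\Omega$ is large and then $\sigma$ is small. The claim follows from
$$\mathcal B(f\mid Y^+)\le\mathcal B(f\mid Y_z)\le\mathcal B(f\mid Y,S)+E\|F_z\|^2 .$$

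**The case $\alpha\ge\frac12$.** By sufficiency, we may replace $Y^+$ by $(Y,Y^0,Y^1)$. Here the three noises are independent, and $Y^0,Y^1$ have noise level $\varepsilon\sqrt{2/\eta}$. For $\Theta(\theta,r)$ compactly supported in $r>0$, put $\varphi_\Theta=r^{-1}\partial_r\Theta$. Integration by parts along rays gives

$$\langle f,\varphi_\Theta\rangle=\int a(\theta)\Theta(\theta,\rho(\theta))\,d\theta-\iint\Theta f_r\,dr\,d\theta .\tag{2.8}$$

The pointwise radial derivative $f_r$ is bounded, and is Lipschitz in $r$ on each side of the edge. Let $\chi$ be a smooth even probability density supported in $(-1,1)$, and put $\chi_h=h^{-1}\chi(\cdot/h)$.

*(i) A preliminary estimator.* Take grids $\theta_j$ on the circle and $r_k$ in $[r_-,r_+]$, with spacings between $\ell/2$ and $\ell$. Let $\beta_0\in C_c^\infty$ equal $1$ on a sufficiently long fixed interval about $0$. Consider the $O(\ell^{-2})$ functions

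$$\Theta=\chi_\ell(\theta-\theta_j)\,\beta_0\Big(\frac{r-r_k}\ell\Big)\,l,\qquad l\in\Big\{1,\ \frac{\theta-\theta_j}\ell,\ \frac{r-r_k}\ell\Big\}.$$

We have $\|\varphi_\Theta\|_{H^\alpha}\le C\ell^{-1-\alpha}$. So $Y^0$ estimates each $\langle f,\varphi_\Theta\rangle$ with standard deviation at most $C_\eta\ell\sqrt{\log(1/\ell)}$. Put $\delta=\ell\log^2(1/\ell)$. All these errors are at most $\delta$, except on an event whose probability is smaller than every power of $\ell$. The remainders estimated below are bounded by powers of $1/\ell$, so that event is negligible.

Let $\tilde f$, with edge $\tilde\rho$ and jump $\tilde a$, minimize the largest discrepancy over the support of the prior. Outside the exceptional event, $|\langle f-\tilde f,\varphi_\Theta\rangle|\le2\delta$ for all these $\Theta$. We claim that $v=\rho-\tilde\rho$ then satisfies

$$|a-\tilde a|\le C\delta\ \text{ everywhere},\qquad |\tilde av|\le C\delta\ell\ \text{ wherever }|\tilde a|\ge C_1\delta.\tag{2.9}$$

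Fix $j$, choose $k$ with $|r_k-\rho(\theta_j)|\le\ell$, and take

$$l=\frac{r-\tilde\rho(\theta_j)-\tilde\rho'(\theta_j)(\theta-\theta_j)}{\ell+|v(\theta_j)|}.$$

This is a combination of the three functions above with bounded coefficients. It is $O(\ell)$ on the edge of $\tilde f$ for $|\theta-\theta_j|\le\ell$. By (2.8) and the evenness of $\chi$,

$$\frac{|a(\theta_j)v(\theta_j)|}{\ell+|v(\theta_j)|}\le C_0\delta .$$

If $|a(\theta_j)|\ge2C_0\delta$, it follows that $|v|\le\ell$ and $|av|\le2C_0\delta\ell$ at $\theta_j$. The choice $l=1$ then gives $|a-\tilde a|\le C\delta$ there. The same argument applies with $f$ and $\tilde f$ interchanged. If both jumps are below $2C_0\delta$, there is nothing to prove. This gives (2.9) on the grid. It extends to all $\theta$ because the jumps are Lipschitz and $|v''|\le2A$.

*(ii) Reduction to the position of the edge.* Put

$$\Xi^c=\tilde a(\theta)1_{\{|\tilde a(\theta)|\ge c\}}(1_{D_\rho}-1_{D_{\tilde\rho}}),\qquad \Xi=\Xi^{\ell^{1/10}} .$$

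Let $x=re_\theta$ be within distance $t_0=\ell^{3/4}$ of one of the two edges. By (2.9), on the disc of radius $t_0$ about $x$,

$$f-\tilde f=\text{const}+\tilde a(\theta)(1_{D_\rho}-1_{D_{\tilde\rho}})+O(t_0),$$

with $\theta$ frozen. Take $C_2$ large. If $|\tilde a(\theta)|<C_2t_0$, the middle term is $O(t_0)$. Otherwise (2.9) shows that its image under $P$ is $O(\delta\ell/t_0)=O(t_0)$ at $x$. In both cases $(1-P)(f-\tilde f)=\Xi^{C_2t_0}+O(t_0)$ at $x$.

At all other points $\Xi^{C_2t_0}=0$ and $(1-P)(f-\tilde f)=O(t_0^2)$. Moreover $\|\Xi^{C_2t_0}-\Xi\|^2\le C\ell^{1/10}\delta\ell$ by (2.9). Since $t_0^3=\ell^{9/4}$, we obtain

$$E\|(1-P)(f-\tilde f)-\Xi\|^2=o(\ell^2).$$

Together with (2.7), this shows that $f-\Xi$ can be estimated from $Y^0$ with mean square error $o(\ell^2)$. Hence, for any data $Z$ that include $Y^0$,

$$|\mathcal B(f\mid Z)^{1/2}-\mathcal B(\Xi\mid Z)^{1/2}|=o(\ell).\tag{2.10}$$

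*(iii) Noisy readings of the position.* Fix $\tau\in(0,1)$. Take $\beta\in C_c^\infty$ with $\beta(y)=y$ on $[-1,1]$ and with zero integral on each half-line. Let $\mathcal T=\{\ell\}$ if $\alpha>\frac12$, and $\mathcal T=\{2^{-i}\ell:i\ge0\}\cap[\ell^{3/2},\ell]$ if $\alpha=\frac12$. When $|\tilde a(\theta_0)|\ge\ell^{1/10}$, define

$$X(\theta_0)=\frac{\tilde a(\theta_0)v(\theta_0)}{\ell^{2}},\qquad \varphi_{\theta_0}=\varphi_\Theta,\quad \Theta=\frac{\chi_{\tau\ell}(\theta-\theta_0)}{\ell^2|\mathcal T|}\sum_{t\in\mathcal T}t\,\beta\Big(\frac{r-\tilde\rho(\theta)}t\Big).$$

Otherwise put $X(\theta_0)=0$ and $\varphi_{\theta_0}=0$.

In the first case, (2.9) gives $|v|\le\ell^{9/5}$ for $|\theta-\theta_0|\le\ell$. So the first term of (2.8) is
$$\ell^{-2}\int\chi_{\tau\ell}(\theta-\theta_0)\,av\,d\theta=X(\theta_0)+O(\tau^2)+o(1).$$
The two vanishing integrals of $\beta$ make the second term $O(\ell^{-2}(\ell^3+\ell^{18/5}))=o(1)$. Thus

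$$\langle f,\varphi_\theta\rangle=X(\theta)+X'(\theta),\qquad EX'(\theta)^2\le C\tau^4+o(1).\tag{2.11}$$

Now let $\theta_1,\dots,\theta_N$ be any equally spaced grid on the circle with spacing in $[2\ell,4\ell]$. Write $\sum c_j\varphi_{\theta_j}=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\varphi^{(t)}$, collecting the terms of scale $t$. The supports for different $j$ are disjoint, so

$$\|\varphi^{(t)}\|_{H^i}^2\le C_\tau\ell^{-5}t^{1-2i}\sum c_j^2,\qquad i=0,1,2 .$$

If $\alpha>\frac12$, interpolate between $i=0$ and $i=2$. If $\alpha=\frac12$, use for $t'\le t$ the bound
$$|\langle\varphi^{(t)},\varphi^{(t')}\rangle_{H^{1/2}}|\le\|\varphi^{(t)}\|_{H^1}\|\varphi^{(t')}\|\le C_\tau\ell^{-5}(t'/t)^{1/2}\sum c_j^2,$$
together with $|\mathcal T|\asymp\log(1/\ell)$. In both cases

$$\varepsilon^2\Big\|\sum c_j\varphi_{\theta_j}\Big\|_{H^\alpha}^2\le C_\tau\sum c_j^2 .$$

Consequently, given $Y^0$, the errors of the statistics $\langle Y^1,K^{-1}\varphi_{\theta_j}\rangle$ have covariance at most $s_0^2$ times the identity, where $s_0=s_0(\tau,\eta)$. Adding Gaussian noise with the complementary covariance produces

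$$Z_j=X(\theta_j)+X'(\theta_j)+s_0\zeta_j .$$

The $\zeta_j$ are independent standard normal variables, independent of $(f,S,Y,Y^0)$.

*(iv) Deconvolution.* Put $\mathcal F_j=(Y,Y^0,Z_1,\dots,Z_{j-1})$ and $\iota_j=\mathcal I(S;Z_j\mid\mathcal F_j)$. The chain rule and the data processing inequality give $\sum\iota_j\le\sigma/\ell$, so $N^{-1}\sum\iota_j\le C\sigma$. Let

$$\gamma_j(z)=E[e^{izX(\theta_j)}\mid\mathcal F_j,S]-E[e^{izX(\theta_j)}\mid\mathcal F_j].$$

For small $\varepsilon$,

$$E|\gamma_j(z)|^2\le\min\big\{4,\ \ C_\tau z^2,\ \ C\tau^4z^2+Ce^{s_0^2z^2}\iota_j\big\}.\tag{2.12}$$

The second bound holds because the $\mathcal F_j$-measurable statistic $\langle Y,K^{-1}\varphi_{\theta_j}\rangle$ estimates $X(\theta_j)$ with mean square error at most $C_\tau$. For the third, replace $X$ by $X+X'$ using (2.11). Each conditional characteristic function of $X+X'$ is $e^{s_0^2z^2/2}$ times that of $Z_j$. Then apply Pinsker's inequality to the two conditional laws of $Z_j$.

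Write $V(\theta\mid Z)=\int\mathcal B(\Xi(re_\theta)\mid Z)\,r\,dr$, so that $\mathcal B(\Xi\mid Z)=\int V(\theta\mid Z)\,d\theta$. Substitute $y=\tilde a(r-\tilde\rho)/\ell^2$. The difference $V(\theta_j\mid\mathcal F_j)-V(\theta_j\mid\mathcal F_j,S)$ is then at most $C\ell^2$ times the expected squared $L^2$ distance between the two conditional distribution functions of $X(\theta_j)$. The data $\mathcal F_j$ are generated from $(Y,Y^0,Y^1)$ and independent randomness. Plancherel's formula therefore gives

$$V(\theta_j\mid Y,Y^0,Y^1)\le V(\theta_j\mid Y,Y^0,S)+C\ell^2\int E|\gamma_j(z)|^2z^{-2}dz .$$

Split the last integral at $|z|=z_0$ and $|z|=\Omega$, and use (2.12). Averaging over $j$ and over all rotations of the grid yields

$$\mathcal B(\Xi\mid Y,Y^0,Y^1)\le\mathcal B(\Xi\mid Y,Y^0,S)+C\ell^2\Big(\frac1\Omega+\Omega\tau^4+C_\tau z_0+\frac{e^{s_0^2\Omega^2}\sigma}{z_0}\Big).$$

Choose $\Omega,\tau,z_0,\sigma$, in this order, to make the last term at most $\eta^2\ell^2/4$. Two applications of (2.10) finish the proof. $\square$

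We can now state the main result.

**Theorem** Let $K=I_\alpha$ with $0<\alpha<1$, or $K=B_\alpha$ with $0<\alpha<2$. For the class of Definition 2 and the rate $\mathsf r_\alpha$ of (1.2),

$$\lim_{\varepsilon\to0}\frac{\mathcal M(\varepsilon)}{\mathsf r_\alpha(\varepsilon)}=C_\alpha^*:=\sup_{g\in\mathcal G,\ \rho\in\mathcal R}\mathcal J(g,\rho),$$

where

$$\mathcal J(g,\rho)=A^{q/d}\int_0^{2\pi}|g(\rho e_\theta)|^{2-4/d}\,\rho^{q/d}\,(\rho^2+\rho'^2)^{(p-q)/d}\,\kappa_\alpha\Big(\frac{\rho''}A\Big)\,d\theta .$$

Moreover $0<\kappa_\alpha(0)<\infty$ and $0<C_\alpha^*<\infty$.

*Proof.* We must show that $\ell^{-2}\mathcal M(\varepsilon)\to C_\alpha^*$. Note that $\mathcal J=A^{q/d}\int G\,\kappa(\rho''/A)$.

**Step 1. The lower bound for special edges.** Fix $g_0,g\in\mathcal G$. Let $\rho\in\mathcal R$ satisfy $r_-<\rho<r_+$, with $\rho''=A\mu_i$ constant on each arc $J_i$ of a finite partition. Put $\lambda_i=\sup_{J_i}\lambda$, and ignore arcs with $\lambda_i=0$.

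Choose an $(A,\lambda_i)$-block $\Pi_i$ of mean $\mu_i$ and length $\Lambda_i$, as in Lemma 3(b). Place $\lfloor|J_i|/(\Lambda_i\ell)\rfloor$ nonoverlapping arcs $[\theta_0,\theta_0+\Lambda_i\ell]$ in $J_i$. On each of them add to $\rho$ the function

$$\ell^2\big(u(t)-A\mu_it^2/2\big),\qquad t=(\theta-\theta_0)/\ell,$$

with independent draws $u$ from $\Pi_i$. The second derivative of the new radius function is $u''$. So for small $\ell$ this defines a prior on $\mathcal E^2(A)$.

To bound from below the Bayes risk in the sector over one such arc, reveal all the other draws. By (2.5), the remaining finite experiment has squared distances $\lambda(\theta_0)\Delta(u_1-u_2)+o(1)$. The corresponding images satisfy

$$\|f_1-f_2\|^2=\ell^3\Big((a^2\rho)(\theta_0)\int|u_1-u_2|+o(1)\Big).$$

By (2.2), continuity, and $\lambda(\theta_0)\le\lambda_i$, the sector contributes at least $\ell^3((a^2\rho)(\theta_0)b(\Pi_i)+o(1))$. Summing, and then optimizing the blocks by Lemma 3(a), we get

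$$\liminf\ell^{-2}\mathcal M(\varepsilon)\ge A^{q/d}\sum_i\lambda_i^{-2/d}\kappa(\mu_i)\int_{J_i}a^2\rho .$$

Refining the partition and applying Fatou's lemma gives

$$\liminf\ell^{-2}\mathcal M(\varepsilon)\ge\mathcal J(g,\rho).\tag{2.13}$$

This argument does not assume that $\kappa$ is finite.

**Step 2. Pinning the edge.** Take an arbitrary prior, and fix one representation $(g_0,g,\rho)$ for each image in its support. Fix $\eta\in(0,1]$ and a large integer $n$. Put

$$R=n^{12},\quad m=n^{50},\quad\Lambda=n^{56},\quad s=n^{-3},\quad h=\ell/m,\quad A'=A+2/n .$$

Since $\mathcal M$ is monotone, for the upper bound we may assume that $2\pi/(\Lambda\ell)$ is an integer. Starting at $0$, divide the circle into *long arcs* of length $\Lambda\ell$, and divide these into *short arcs* of length $n\ell$.

Let $B$ be the quadratic B-spline with knots $0,1,2,3$. Round $\rho((j+\frac32)h)$ to a nearest point $c_j$ of $(h^2/n)\mathbb Z$, and put $\bar\rho=\sum_jc_jB(\cdot/h-j)$. Without rounding, this scheme reproduces affine functions. Also $\bar\rho''=(c_j-2c_{j-1}+c_{j-2})/h^2$ on $(jh,(j+1)h)$. Therefore

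$$\|\bar\rho-\rho\|_\infty\le Ch^2,\qquad|\bar\rho''|\le A',\qquad\bar\rho''\in n^{-1}\mathbb Z .$$

Let $S_0$ record the following:

- $\bar\rho(0)$ and $\bar\rho'(0)$;
- the moments of $\bar\rho''$ of orders $0,1,2,3$ on each short arc;
- the set containing $a$ in a partition of diameter $\ell^{3/2}$, and the set containing $\nabla g$ in a partition of diameter $\ell^{2/5}$, both taken from Lemma 1(c).

The first item has entropy $O(\log(1/\ell))$. By the lattice property, each moment takes at most $n^C$ values. The third item has entropy $O(\ell^{-4/5})$. So $S_0$ has entropy at most $C\ell^{-1}n^{-1}\log n$ for small $\ell$.

Call the level sets of $S_0$ *cells*. For two members of a cell, $\bar\rho_1''-\bar\rho_2''$ is orthogonal to cubics on every short arc, and the initial values agree. Hence

$$\bar\rho_1-\bar\rho_2=\ell^2U''(\cdot/\ell),\qquad|U|\le Cn^4,\quad|U''|\le Cn^2,\quad|U'''|\le Cn,\tag{2.14}$$

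where $U,U',U'',U'''$ vanish on $n\mathbb Z$.

**Step 3. Removing the smooth parts.** Choose a member $f_*=g_{0*}+g_*1_{D_{\rho_*}}$ of each cell. For $f$ in that cell write $f-f_*=F+F'+F''$, where

$$F=g_*(1_{D_{\bar\rho}}-1_{D_{\bar\rho_*}}),\qquad F'=g_*(1_{D_\rho}-1_{D_{\bar\rho}})-g_*(1_{D_{\rho_*}}-1_{D_{\bar\rho_*}}),$$

$$F''=g_0-g_{0*}+(g-g_*)1_{D_\rho}.$$

(These primes are labels.) We have $\|F\|^2\le Cn^2\ell^2$ and $\|F'\|\le C\ell/m$. Lemma 4(a) gives $\|PF\|=o(\ell)$ and

$$\varepsilon^{-2}Q_{R\ell}(F)\le Cn^{40}/\ell,\qquad\varepsilon^{-2}Q_{R\ell}(F')\le Cn^{-64}/\ell.\tag{2.15}$$

Within distance $2t$ of $\partial D_\rho$ we have $|g-g_*|\le C(\ell^{3/2}+\ell^{2/5}t)$. Away from $\partial D_\rho$, the function $F''$ has bounded second derivatives. So for $t\le1$,

$$\|\psi_t*F''\|^2+\|F''-\phi_t*F''\|^2\le C(t^4+t\ell^3+\ell^{4/5}t^3).$$

As $\nu>\frac12$ and $d\le4+2\alpha$, it follows that

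$$\|(1-P)F''\|=o(\ell),\qquad\varepsilon^{-2}Q_{R\ell}(F'')=o(1/\ell).\tag{2.16}$$

Put $\Psi=\ell^{-3/2}F$ and $S=(S_0,[\sqrt s\Psi])$. Apply the first assertion of Lemma 2 in each cell, comparing $\sqrt s\Psi$ with $0$. This gives
$$\mathcal I(f;S)\le C\ell^{-1}n^{-1}\log n+Csn^2/\ell.$$
Hence Lemma 5 applies once $n$ is large. By the estimates above,

$$\|f-Pf-(1-P)f_*-F\|\le C\ell/m+o(\ell),$$

and $f_*$ is known from $S$. Using (2.7), we conclude that

$$\mathcal B(f\mid Y^+)^{1/2}\le\mathcal B(F\mid Y,S)^{1/2}+(\eta+C/m+o(1))\ell .\tag{2.17}$$

Since $\|F\|\le Cn\ell$, Lemma 1(b) already gives $\mathcal M(\varepsilon)=O(\ell^2)$. Apply (2.13) to a circle on which some $g\in\mathcal G$ is not identically zero. This shows that $\kappa(0)<\infty$. By Lemma 3(c), $\kappa$ is bounded and $0<C_\alpha^*<\infty$.

**Step 4. The lower bound in general.** Given a periodic $\rho\in C^{1,1}$ and a partition of the circle, let $\rho^\sharp$ be the periodic function with the same mean whose second derivative is the average of $\rho''$ on each arc. Then $\|\rho^\sharp-\rho\|_{C^1}$ is at most $C\|\rho''\|_\infty$ times the mesh. For $0<c<1$ put

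$$\rho^{c}=c\rho^\sharp+(1-c)\frac{r_-+r_+}2.\tag{2.18}$$

If $\rho\in\mathcal R$ and the mesh is small, Step 1 applies to $\rho^c$. By Lemma 3(c) and Jensen's inequality, $\kappa((\rho^c)''/A)$ is at least the average of $\kappa(\rho''/A)$ on each arc. The weight $G$ is uniformly continuous in $(\theta,\rho,\rho')$, uniformly over $g\in\mathcal G$. Let the mesh tend to $0$ and then $c\to1$. This proves (2.13) for all $\rho\in\mathcal R$, so

$$\liminf\ell^{-2}\mathcal M(\varepsilon)\ge C_\alpha^* .$$

**Step 5. The matching upper bound.** Return to (2.17) and condition on a cell. By (2.3), applying a contraction to $Y/\varepsilon$ and adding independent noise produces an observation $[\Phi]$ with

$$\|\Phi(f_1)-\Phi(f_2)\|^2=(1+R\ell)^{-2}\varepsilon^{-2}Q_{R\ell}(f_1-f_2).$$

On the $j$th long arc, which starts at $\theta_j$, write $\bar\rho=\ell^2u_j((\cdot-\theta_j)/\ell)$. Let $a_j,\rho_j,\lambda_j,G_j$ be the values at $\theta_j$ of the functions attached to $(g_*,\bar\rho_*)$. By (2.14), the conditional law $\Pi_j$ of $u_j$ is an $(A',\lambda_j)$-block. Call its mean $\mu_j$. We claim that, for $f_1,f_2$ in the cell and small $\ell$,

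$$\Big|\|\Phi(f_1)-\Phi(f_2)\|^2-\sum_j\lambda_j\Delta(u_{1,j}-u_{2,j})\Big|\le\frac{C}{n^4\ell}.\tag{2.19}$$

There are three errors to bound.

First, by (2.15), (2.16) and the Cauchy–Schwarz inequality, replacing $\|\Phi(f_1)-\Phi(f_2)\|^2$ by $\varepsilon^{-2}Q_{R\ell}(F_1-F_2)$ costs $(Cn^{-12}+o(1))/\ell$.

Second, split $F_1-F_2$ according to the long arcs. The kernel of $Q_{R\ell}$ vanishes at distances above $2R\ell$. So only neighbouring pieces interact, and only within an angle $CR\ell$ of their common end. By Lemma 4(a), each cross term is at most $CR^4n^4\varepsilon^2$. The total cost is $CR^4n^4/(\Lambda\ell)=Cn^{-4}/\ell$.

Third, apply (2.4) to each piece, with base edge $\bar\rho_2$. By (2.14), the coefficient $\lambda$ there is $\lambda_j+o(1)$, and the total cost is $(Cn^8/R+o(1))/\ell=(Cn^{-4}+o(1))/\ell$. This proves (2.19).

The sum in (2.19) is the squared distance of a direct sum $\Phi_0=\bigoplus_j\Phi_j(u_j)$, in which $[\Phi_j]$ is the observation of Definition 3 for $\Pi_j$. Apply Lemma 2, and then estimate the $j$th sector of $\Psi$ from $[\Phi_j]$ alone. Within the cell, (2.2) gives

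$$\mathcal B(\Psi\mid Y,S)\le\mathcal B(\Psi\mid[\Phi_0])+\frac C{n\ell}\le\sum_j\big(a_j^2\rho_j\,b(\Pi_j)+o(1)\big)+\frac C{n\ell}.$$

Terms with $a_j=0$ contribute only their $o(1)$. For the others use Lemma 3(a):

$$\ell^{-2}\mathcal B(F\mid Y,S)\le(A')^{q/d}\sum_j\Lambda\ell\,G_j\,\kappa(\mu_j)+C/n+o(1).\tag{2.20}$$

Apply the construction (2.18) to $\bar\rho_*$, with the partition into long arcs and $c=A/A'$. For small $\ell$ the resulting function $\rho^c$ belongs to $\mathcal R$. It satisfies $(\rho^c)''=A\mu_j$ on the $j$th arc, and $\|\rho^c-\bar\rho_*\|_{C^1}\le C/n+o(1)$. Since $G$ is uniformly continuous and $\kappa$ is bounded, the right side of (2.20) is at most

$$\mathcal J(g_*,\rho^c)+\delta_n+o(1)\le C_\alpha^*+\delta_n+o(1),$$

where $\delta_n\to0$ does not depend on the cell or the prior.

Average over the cells, insert the result in (2.17), and take the supremum over priors by Lemma 1(b). Since $\ell(\varepsilon)/\ell(\varepsilon/\sqrt{1+\eta})\to(1+\eta)^{1/d}$,

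$$\limsup_{\varepsilon\to0}\ell^{-1}\mathcal M(\varepsilon)^{1/2}\le(1+\eta)^{1/d}\Big(\sqrt{C_\alpha^*+\delta_n}+\eta+Cn^{-50}\Big).$$

Letting $n\to\infty$ and then $\eta\to0$ proves the theorem. $\square$

**Remark 1** The Radon transform $\mathrm{Rad}$, with data on $[0,\pi)\times\mathbb R$, satisfies $\|\mathrm{Rad}f\|^2=2\pi\|I_{1/2}f\|^2$ by the Fourier slice theorem. Its experiment is therefore equivalent to that of $I_{1/2}$ at noise level $\varepsilon/\sqrt{2\pi}$. For the problem of [3], on the class of Definition 2, we obtain

$$\mathcal M(\varepsilon)=(C^*_{1/2}+o(1))\Big(\frac{5\,\varepsilon^2}{4\pi\log\varepsilon^{-1}}\Big)^{2/5}.$$

**Remark 2** Let $1\le\alpha<2$ and $a_0=\sup_{\mathcal G}\|g\|_\infty$. Suppose that $|g|=a_0$ on the circle $|x|=r_+$ for some $g\in\mathcal G$. Since $w\ge\rho$, $p\le q<2p$ and $\kappa\le\kappa(0)$, that circle maximizes $\mathcal J$. Hence

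$$C_\alpha^*=2\pi\kappa_\alpha(0)\,\big(a_0^{2+2\alpha}A^{\alpha}r_+^{2-\alpha}\big)^{1/(2+\alpha)} .$$

**Remark 3** Requiring $\rho\in C^2$ does not change $\mathcal M(\varepsilon)$. Indeed, mollification preserves $\mathcal R$, and the Bayes risk of a finite prior is continuous under this approximation.

## References

[1] Aishwarya, G., Li, D., 2025, "The Kneser–Poulsen phenomena for entropy," Int. Math. Res. Not., no. 12, rnaf140.

[2] Barbier, J., Macris, N., 2017, "I-MMSE relations in random linear estimation and a sub-extensive interpolation method," arXiv:1704.04158.

[3] Candès, E. J., Donoho, D. L., 2002, "Recovering edges in ill-posed inverse problems: optimality of curvelet frames," Ann. Stat., 30, pp. 784–842.

[4] Colonna, F., Easley, G., Guo, K., Labate, D., 2010, "Radon transform inversion using the shearlet representation," Appl. Comput. Harmon. Anal., 29, pp. 232–250.

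[5] Fan, K., 1953, "Minimax theorems," Proc. Nat. Acad. Sci. USA, 39, pp. 42–47.

[6] Goldenshluger, A., Tsybakov, A., Zeevi, A., 2006, "Optimal change-point estimation from indirect observations," Ann. Stat., 34, pp. 350–372.

[7] Goldenshluger, A., Zeevi, A., 2006, "Recovering convex boundaries from blurred and noisy observations," Ann. Stat., 34, pp. 1375–1394.

[8] Guo, D., Shamai, S., Verdú, S., 2005, "Mutual information and minimum mean-square error in Gaussian channels," IEEE Trans. Inform. Theory, 51, pp. 1261–1282.

[9] Hu, L., 2014, "A lower bound theorem," American J. of Mathematics and Sciences, 3, no. 1.

[10] Hu, L., Liu, Y., 2013, "Shearlet approximations to the inverse of a family of linear operators," J. Inequal. Appl.

[11] Kolmogorov, A. N., Tikhomirov, V. M., 1961, "ε-entropy and ε-capacity of sets in functional spaces," Amer. Math. Soc. Transl. (2), 17, pp. 277–364.

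[12] Korostelev, A. P., Tsybakov, A. B., 1993, "Minimax Theory of Image Reconstruction," Springer, New York.

[13] Korostelev, A. P., Simar, L., Tsybakov, A. B., 1995, "Efficient estimation of monotone boundaries," Ann. Stat., 23, pp. 476–489.

[14] Montanari, A., 2008, "Estimating random variables from random sparse observations," European Trans. Telecommun., 19, pp. 385–403.
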